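# A SHORT PROOF OF THE CONVERGENCE RATE FOR DENSITY MATRIX THRESHOLDING IN QUANTUM HOMODYNE TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Homodyne measurements determine the density matrix of a mode of light. Wang and Xu (2015) obtained a spectral norm convergence rate for threshold estimators of this matrix when the detectors are ideal and the matrix satisfies a decay condition and a sparsity condition. This paper gives a short, elementary proof of their theorem under the same conditions, for hard and soft thresholding with a sufficiently large threshold constant. The main step is that the pattern functions with indices at most $p$ are bounded by $10p^{1/4}$. We derive this from the differential equation of the Hermite functions, without asymptotic expansions or irregular wave functions. An example shows that the exponent $1/4$ in this bound cannot be lowered.

*Key words and phrases:* Convergence rate, density matrix, Hermite function, pattern function, quantum tomography, spectral norm, thresholding.

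## 1. Introduction

An experiment that prepares a quantum state of light has to be checked against data, and homodyne tomography is a standard way to do so. The state is an infinite matrix, and each entry is the expectation of a known function of one observation, built from a so-called pattern function. Sample averages therefore estimate the entries without bias. How many entries can be estimated at once depends on how fast the pattern functions grow with their indices.

For ideal detectors, Wang and Xu (2015) thresholded the averages in the leading $p\times p$ block at a level of order $p^{1/4}(\log p/n)^{1/2}$, where $n$ is the sample size. Their main theorem gives a spectral norm rate under decay and sparsity conditions. Once the pattern functions are known to be $O(p^{1/4})$, the statistical argument is standard. Gill and Guță (2003), Kahn (2009), and Alquier, Meziani, and Peyré (2013) applied Hoeffding's inequality to these averages, and Bickel and Levina (2008) and Rothman, Levina, and Zhu (2009) developed the passage from entrywise errors to matrix norms.

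The difficulty lies in bounding the pattern functions. The closest earlier work is Gill and Guță (2003, Lemma 3.1); see also Artiles, Gill, and Guță (2005). They write a pattern function as the derivative of the product of a Hermite function and an irregular, non-normalizable solution of the oscillator equation. They then outline an argument that divides the line into oscillatory, transition, and forbidden regions, and applies Plancherel–Rotach and Airy asymptotics to both factors. This gives the order $\ell^{1/4}j^{-1/12}$ when the index $\ell$ exceeds a fixed multiple of the index $j$. Their lemma is still used in recent work (Straeter, Tsesmelis, and Kwek (2026)). Aubry, Butucea, and Meziani (2009, Lemma 4) work instead with Laguerre polynomial inequalities over several ranges of indices, and their bounds are of larger order than $p^{1/4}$. The proof of Wang and Xu is in a Web Appendix that we have not been able to consult, so our comparison is with these two routes.

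This paper proves the theorem of Wang and Xu in full, including the bound on the pattern functions. A pattern function is an integral of the second differences of a product $g$ of two Hermite functions, so it is controlled by $(\sup|g|\,\sup|g''|)^{1/2}$. We show in a few lines that $\sup|g|\,\sup|g''|\le 6\sqrt p$. One calculation covers all points of the line and all pairs of indices. The tools are classical: Sonin's energy function (Szegő (1975, Chap. 7)), Cramér's inequality, and the splitting of an integral that is usual in interpolation inequalities of Landau–Kolmogorov type. To our knowledge, the product estimate and its use for pattern functions are new.

Section 2 lists the facts we need about the oscillator. Section 3 describes the estimators and states the theorems. Section 4 works out an example, and Section 5 concludes. The proofs are in the Appendix.

## 2. Brief Review on the Quantum Oscillator

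A state of one mode of light is a self-adjoint, semi-positive operator $\rho$ on $L^2(\mathbb R)$ with unit trace. We identify it with its matrix $\rho_{j\ell}=\langle e_j,\rho e_\ell\rangle$ in the orthonormal basis of Hermite functions
$$
e_j(x)=\{2^{j-1}(j-1)!\sqrt\pi\}^{-1/2}H_{j-1}(x)\,e^{-x^2/2},\qquad j=1,2,\dots,
$$
where $H_k$ is the Hermite polynomial of degree $k$. Each $e_j$ is real, is even or odd, and decays rapidly along with its derivatives. The differential equation and the three-term recurrence for $H_k$ (Szegő (1975, Sec. 5.5)) give
$$
e_j''=-a_je_j\quad\text{with}\quad a_j(x)=2j-1-x^2,\qquad\quad \int_{\mathbb R}x^2e_j(x)^2\,dx=j-\tfrac12 . \tag{2.1}
$$
We also use Cramér's inequality (see Indritz (1961)) in the weak form
$$
|e_j(x)|\le 1\qquad\text{for all } j \text{ and } x. \tag{2.2}
$$
Its short classical proof is recalled at the end of the Appendix.

## 3. Density Matrix Estimation

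### 3.1. Density matrix and pattern functions

With ideal detectors, the data are independent copies $(X_1,\phi_1),\dots,(X_n,\phi_n)$ of a pair $(X,\phi)$ with density
$$
h_\rho(x,\phi)=\frac1\pi\sum_{j,\ell\ge1}\rho_{j\ell}\,e_j(x)e_\ell(x)\,e^{-i(j-\ell)\phi},\qquad x\in\mathbb R,\ \phi\in[0,\pi].
$$
Put $g_{j\ell}=e_je_\ell$ and $\tilde g_{j\ell}(t)=\int g_{j\ell}(x)e^{-itx}dx$. The pattern functions are
$$
f_{j\ell}(x)=\frac12\int_{\mathbb R}|t|\,\tilde g_{j\ell}(t)\,e^{itx}\,dt . \tag{3.1}
$$
They are real and symmetric in $j,\ell$, and the reconstruction formula of homodyne tomography is
$$
\rho_{j\ell}=E[F_{j\ell}(X,\phi)],\qquad F_{j\ell}(x,\phi)=f_{j\ell}(x)\,e^{i(j-\ell)\phi}. \tag{3.2}
$$
See D'Ariano, Leonhardt, and Paul (1995) and Leonhardt (1997). In this normalization, (3.1) and (3.2) are equations (21) and (20) of Aubry, Butucea, and Meziani (2009), who write $\tilde g_{j\ell}$ in terms of Laguerre polynomials. Wang and Xu print the phase in (3.2) with the opposite sign, which amounts to transposing the matrix. The convention plays no role in the proof.

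Since $\int_0^\infty(2-2\cos ty)\,y^{-2}dy=\pi|t|$, Fubini's theorem and Fourier inversion turn (3.1) into
$$
f_{j\ell}(x)=\int_0^\infty\frac{2g_{j\ell}(x)-g_{j\ell}(x+y)-g_{j\ell}(x-y)}{y^2}\,dy . \tag{3.3}
$$
This is the familiar regularized form of the kernel that inverts the Radon transform; see Wünsche (1997, Sec. 2).

### 3.2. Estimation

Given a truncation size $p$ and a threshold $\varpi$, the estimator of Wang and Xu is
$$
\bar\rho_{j\ell}=\frac1n\sum_{k=1}^nF_{j\ell}(X_k,\phi_k),\qquad
\hat\rho_{j\ell}=\begin{cases}\mathcal T_\varpi[\bar\rho_{j\ell}], & j,\ell\le p,\\ 0,&\text{otherwise.}\end{cases} \tag{3.4}
$$
Here $\mathcal T_\varpi$ is either the hard rule $z\,1(|z|\ge\varpi)$ or the soft rule $(z/|z|)\max(0,|z|-\varpi)$, with value $0$ at $z=0$. Both rules commute with complex conjugation, so $\hat\rho$ is Hermitian. Both satisfy
$$
\mathcal T_\varpi[z]=0\ \text{ if } |z|<\varpi,\qquad |\mathcal T_\varpi[z]-z|\le\varpi,\qquad |\mathcal T_\varpi[z]|\le|z|. \tag{3.5}
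$$

### 3.3. Asymptotic theory

Let $\|\cdot\|_d$ denote the operator norm on $\ell^d$. For a finite or infinite Hermitian matrix $\mathbf U$, Schur's test gives
$$
\|\mathbf U\|_2\le\|\mathbf U\|_1=\sup_j\sum_\ell|U_{j\ell}| . \tag{3.6}
$$
The conditions are those of Wang and Xu, with constants $C_1$ and $C_2$ that do not depend on $p$.

**A1.** For some $\alpha>0$,
$$
\max_{j\le p}\sum_{\ell>p}|\rho_{j\ell}|\le C_1p^{-\alpha},\qquad \sup_{j>p}\sum_{\ell\ge1}|\rho_{j\ell}|\le C_1p^{-\alpha}.
$$

**A2.** For some $0\le\delta<1$ and some function $\pi(p)$,
$$
\max_{j\le p}\sum_{\ell\le p}|\rho_{j\ell}|^\delta\le C_2\,\pi(p).
$$

When $\delta=0$, the sum in A2 counts the nonzero entries. The following is Theorem 1 of Wang and Xu (2015), with explicit constants.

**Theorem 1.** *Assume A1 and A2. Let $\hat\rho$ be given by (3.4), with either threshold rule and $\varpi=\zeta p^{1/4}(\log p/n)^{1/2}$ for a constant $\zeta\ge70$. For all $n$ and $p$, with probability at least $1-4/p$,*
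$$
\|\hat\rho-\rho\|_2\le\|\hat\rho-\rho\|_1\le C_1p^{-\alpha}+3C_2\,\pi(p)\,\varpi^{1-\delta}. \tag{3.7}
$$
*For every sequence $p=p_n$, bounded or not,*
$$
\|\hat\rho-\rho\|_2\le\|\hat\rho-\rho\|_1=O_P\big(p^{-\alpha}+\pi(p)\varpi^{1-\delta}\big). \tag{3.8}
$$
*If also $\pi(p)\le\log p$, and $p$ is $c_0n^{2(1-\delta)/(4\alpha+1-\delta)}$ rounded to a positive integer for a constant $c_0>0$, then*
$$
\|\hat\rho-\rho\|_2\le\|\hat\rho-\rho\|_1=O_P\big(n^{-2\alpha(1-\delta)/(4\alpha+1-\delta)}[\log n]^{(3-\delta)/2}\big). \tag{3.9}
$$

The original statement asks for some constant $\zeta$, and Theorem 1 shows that every $\zeta\ge 70$ will do. No relation between $p$ and $n$ is needed in (3.7) or (3.8).

### 3.4. Uniform bound on the pattern functions

The factor $p^{1/4}$ in the threshold comes from the next result, which does not involve the state $\rho$.

**Theorem 2.** *For all $1\le j,\ell\le p$ and all $x\in\mathbb R$, we have $|f_{j\ell}(x)|\le10\,p^{1/4}$.*

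The idea is as follows. The only part of $g_{j\ell}''$ that can exceed the order $\sqrt p$ is $|a_j-a_\ell|\,g_{j\ell}$. Now $|a_j-a_\ell|=2|j-\ell|$ is constant in $x$, and when this constant is large the product $g_{j\ell}$ is uniformly small. The two effects cancel in $\sup|g_{j\ell}|\,\sup|g_{j\ell}''|$.

## 4. An Example

This section is not used in the proofs. It shows that Theorem 2 has the right order. Take $j=1$ and $\ell=2m+1$. By Rodrigues' formula, $g_{1\ell}$ is the $2m$-th derivative of $\pi^{-1/2}e^{-x^2}$ divided by $2^m\sqrt{(2m)!}$. Hence
$$
\tilde g_{1\ell}(t)=\frac{(-1)^mt^{2m}e^{-t^2/4}}{2^m\sqrt{(2m)!}},
$$
and (3.1) gives
$$
f_{1\ell}(0)^2=\frac{4^{m+1}(m!)^2}{(2m)!}=4\prod_{k=1}^m\frac{2k}{2k-1}\ge4\prod_{k=1}^m\Big(\frac{2k+1}{2k-1}\Big)^{1/2}=4\sqrt{\ell}.
$$
The largest odd $\ell\le p$ is at least $p/2$. Together with Theorem 2, this yields
$$
p^{1/4}\le\max_{j,\ell\le p}\,\sup_x|f_{j\ell}(x)|\le10\,p^{1/4}\qquad\text{for every } p\ge1 .
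$$

## 5. Concluding Remarks

The proof has three steps: (i) an energy identity bounds $e_j'$ and $a_je_j^2$; (ii) these bounds and (3.3) control the pattern functions; (iii) Hoeffding's inequality and one entrywise estimate give the rate.

We have not optimized the constants, and $\zeta=70$ is not a recommendation for practice. Theorem 2 bounds only the largest pattern function in a block, which is what a universal threshold requires. It does not recover the additional factor $j^{-1/12}$ of Gill and Guță (2003), which matters for Frobenius loss. The example concerns the pattern functions and does not show that (3.9) is a minimax rate. Detectors with losses require different pattern functions and are not covered here.

## Appendix: Proofs

**Lemma 1.** *For $j\le p$, we have $(e_j')^2\le\sqrt p$ and $|a_j|\,e_j^2\le\sqrt p$ on all of $\mathbb R$.*

**Proof.** Drop the index $j$ and consider Sonin's function $S=(e')^2+ae^2$. It is even and vanishes at infinity, and $S'=-2xe^2$ by (2.1). Hence, by the Cauchy–Schwarz inequality and (2.1),
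$$
0\le S(x)=\int_{|x|}^\infty2y\,e(y)^2dy\le\int_{\mathbb R}|y|\,e(y)^2dy\le\sqrt{j-\tfrac12}\le\sqrt p .
$$
The function $(e')^2$ vanishes at infinity, so it attains a positive maximum. At that point $ae=-e''=0$, so $(e')^2=S\le\sqrt p$ there, and the first bound follows. For the second, $ae^2=S-(e')^2$ is the difference of two numbers in $[0,\sqrt p\,]$. $\square$

**Proof of Theorem 2.** Write $g=e_je_\ell$ and $G=\sup|g|$, so that $0<G\le1$ by (2.2). Let $d$ be the constant $|a_j-a_\ell|$. Lemma 1 and (2.2) give, at every point,
$$
d\,g^2\le(|a_j|e_j^2)\,e_\ell^2+e_j^2\,(|a_\ell|e_\ell^2)\le2\sqrt p,
$$
$$
\min(|a_j|,|a_\ell|)\,|g|\le(|a_j|e_j^2)^{1/2}(|a_\ell|e_\ell^2)^{1/2}\le\sqrt p .
$$
By (2.1), $g''=2e_j'e_\ell'-(a_j+a_\ell)g$. Since $|e_j'e_\ell'|\le\sqrt p$ and $|a_j+a_\ell|\le2\min(|a_j|,|a_\ell|)+d$, we get $|g''|\le4\sqrt p+dG$. Therefore
$$
G\,\sup|g''|\le4\sqrt p\,G+dG^2\le6\sqrt p . \tag{A.1}
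$$
The numerator in (3.3) is bounded in absolute value both by $y^2\sup|g''|$ and by $4G$. Use the first bound for $y\le r$ and the second for $y>r$, where $r=Gp^{-1/4}$. Then (A.1) gives
$$
|f_{j\ell}(x)|\le r\sup|g''|+\frac{4G}{r}\le6p^{1/4}+4p^{1/4}. \qquad\square
$$

**Proof of Theorem 1.** For independent real variables with values in $[-B,B]$, Hoeffding's (1963) inequality states that the average of $n$ of them differs from its mean by more than $t$ with probability at most $2\exp\{-nt^2/(2B^2)\}$. By (3.2) and Theorem 2, it applies to the real and imaginary parts of $\bar\rho_{j\ell}$, $j,\ell\le p$, with $B=10p^{1/4}$. Taking $t=\varpi/\sqrt8$ and summing over the entries, we obtain
$$
P\Big(\max_{j,\ell\le p}|\bar\rho_{j\ell}-\rho_{j\ell}|>\frac\varpi2\Big)\le4p^2\exp\Big(-\frac{n\varpi^2}{1600\sqrt p}\Big)=4p^{2-\zeta^2/1600}\le\frac4p .
$$

Suppose that this event does not occur, and let $j,\ell\le p$. If $|\rho_{j\ell}|<\varpi/2$, then $|\bar\rho_{j\ell}|<\varpi$ and $\hat\rho_{j\ell}=0$. Otherwise, (3.5) gives $|\hat\rho_{j\ell}-\rho_{j\ell}|\le\varpi+\varpi/2$. In both cases,
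$$
|\hat\rho_{j\ell}-\rho_{j\ell}|\le3\min(|\rho_{j\ell}|,\varpi/2)\le3|\rho_{j\ell}|^\delta\varpi^{1-\delta}. \tag{A.2}
$$
Since $\hat\rho$ vanishes outside the leading block, (3.6) and A1 give, for every sample,
$$
\|\hat\rho-\rho\|_2\le\|\hat\rho-\rho\|_1\le C_1p^{-\alpha}+\max_{j\le p}\sum_{\ell\le p}|\hat\rho_{j\ell}-\rho_{j\ell}| . \tag{A.3}
$$
Inserting (A.2) and using A2 proves (3.7).

For (3.8), fix $\varepsilon\in(0,1)$ and let $p_0=4/\varepsilon$. If $p\ge p_0$, then (3.7) holds with probability at least $1-\varepsilon$. If $p<p_0$, use $|\hat\rho_{j\ell}|\le10p^{1/4}$ and $|\rho_{j\ell}|\le1$ in (A.3). The error is then always at most $C_1+11p_0^{5/4}$, hence at most $p_0^\alpha(C_1+11p_0^{5/4})\,p^{-\alpha}$. The constant in front of $p^{-\alpha}$ does not depend on $n$ or $p$, which proves (3.8).

For (3.9), put $\gamma=2(1-\delta)/(4\alpha+1-\delta)$, so that $(1-\delta)(2-\gamma)/4=\alpha\gamma$. When $p$ is of order $n^\gamma$, both $p^{-\alpha}$ and $(p^{1/4}n^{-1/2})^{1-\delta}$ are of order $n^{-\alpha\gamma}$. The remaining factor $\pi(p)(\log p)^{(1-\delta)/2}$ is $O([\log n]^{(3-\delta)/2})$. $\square$

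**Proof of (2.2).** This argument is classical. Mehler's formula (Olver et al. (2010, eq. 18.18.28)) states that, for $|z|<1$,
$$
\sum_{j\ge1}e_j(x)^2z^{j-1}=\{\pi(1-z^2)\}^{-1/2}\exp\Big(-x^2\,\frac{1-z}{1+z}\Big).
$$
For $z=re^{i\theta}$ with $0<r<1$, the exponential has modulus at most one, and $|1-z^2|\ge2r|\sin\theta|$. Apply Cauchy's coefficient formula and let $r\uparrow1$. Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$,
$$
e_j(x)^2\le\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{2\pi\sin\theta}}\le\frac2\pi\int_0^{\pi/2}\frac{d\theta}{2\sqrt\theta}=\sqrt{2/\pi}<1. \qquad\square
$$
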